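# Weighted Windows: Exact Bounds for Global Rate-Monotonic and Deadline-Monotonic Scheduling of Sporadic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On one processor, the utilization bound of rate-monotonic (RM) scheduling and the speedup factors of deadline-monotonic (DM) scheduling are known exactly. We determine them for global preemptive scheduling of sporadic tasks on any number $M\ge2$ of identical processors. If deadlines are implicit and every task has utilization at most $\rho<1$, global RM meets all deadlines up to total utilization $\rho+M\ln\frac{2}{1+\rho}$. This bound is optimal for every $M$ and $\rho$. We also obtain the exact speedup factor of global DM for every $M$ under implicit, constrained, and arbitrary deadlines. The three factors tend to about $2.668$, about $2.843$, and $3$. Finally, we show that for sporadic releases and large $M$, no priority assignment gives global fixed-priority scheduling the 50% utilization bound of partitioned fixed-priority scheduling.

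## 1 Introduction

A sporadic task $\tau_i$ releases jobs at least $T_i$ time units apart. Each job needs at most $C_i$ units of execution and is due $D_i$ time units after its release. The *utilization* of the task is $U_i=C_i/T_i$. Deadlines are *implicit* if $D_i=T_i$ for all tasks, *constrained* if $D_i\le T_i$ for all tasks, and *arbitrary* if no relation is imposed.

On a multiprocessor, a *partitioned* scheduler binds each task to one processor, whereas a *global* scheduler lets jobs migrate. We study global preemptive fixed-priority scheduling, which always runs the $M$ ready jobs of highest priority. The standard priority orders are RM (shorter period first) and DM (shorter relative deadline first).

Exact uniprocessor bounds rest on the fact that releasing all tasks together is the worst case. This fails under global scheduling. A job released before the interval under analysis may be delayed and *carry in* work, while its successor arrives early in the interval. We show that carry-in has no effect on the utilization bound of global RM or on the speedup factors of global DM: in each case, synchronous releases already give the extremal value.

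### 1.1 Related Work

For one processor, Liu and Layland [14] proved the RM utilization bound $\ln2$. Davis et al. [13] found the exact DM speedup factor, about $1.763$, for constrained deadlines.

For global RM, Andersson et al. [2] proved a utilization bound for light tasks. Bertogna et al. [8] obtained the bound $\rho+M(1-\rho)/2$ when all $U_i\le\rho$. Lundberg [15] stated an asymptotic threshold of $0.37482$, the root of $x=\ln\frac2{1+x}$, which corresponds to a speedup factor of $2.668$. His example gives a valid lower bound, but Chen et al. [10] note that his upper-bound proof seems incomplete. The $k^2Q$ framework [12] gives the upper bound $2.823$.

For global DM with constrained deadlines, Baruah et al. [5] proved the upper bound $3-1/M$. Chen, von der Brüggen, and Ueter [10] proved the same bound for arbitrary deadlines, together with the lower bound $3-3/(M+1)$. The gaps in their table of speedup bounds are our starting point. For DM *partitioning* with constrained deadlines, Chen [9] obtained the factor $2.84306$. Carry-in does not arise in that setting.

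When priorities may be chosen freely, no utilization bound can exceed $(M+1)/2$ [2]. Partitioned fixed-priority scheduling reaches $M/2$ [3], and global fixed-priority scheduling reaches about $0.382M$ [1]. To our knowledge, it has remained open whether some global priority assignment reaches $M/2$.

### 1.2 Our Contribution

Let $v_M$ and $w_M$ be the positive solutions of
$$(1+v)\,e^{(1-1/M)v}=2\qquad\text{and}\qquad(2-1/M)\,w\,e^{w}=1 .$$

| Global DM | implicit | constrained | arbitrary |
|---|---|---|---|
| earlier upper bound | $2.823$ [12]; $2.668$ stated in [15] | $3-\frac1M$ [5] | $3-\frac1M$ [10] |
| earlier lower bound | $2.668$ as $M\to\infty$ [15] | $2.668$ as $M\to\infty$ [15] | $3-\frac3{M+1}$ [10] |
| **exact value, every $M\ge2$** | $1/v_M$ | $\min\{3-\frac2M,\ 1/w_M\}$ | $3-\frac1M$ |
| at $M=2$ | $1.878$ | $2$ | $2.5$ |
| as $M\to\infty$ | $2.668$ | $2.843$ | $3$ |

*Table 1: Speedup factors of global DM. Irrational values are rounded.*

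- We prove the exact utilization bound $\rho+M\ln\frac2{1+\rho}$ of global RM for implicit deadlines (Theorem 4.1). It is the multiprocessor counterpart of the Liu and Layland bound, and it proves Lundberg's factor as a special case.
- We establish the exact values in Table 1 (Theorem 5.1). The upper bound for arbitrary deadlines is taken from [10]. The other five bounds are proved here.
- For every $M\ge3$, we give an implicit-deadline sporadic task set of utilization below $0.498M+3$ that no global priority order can schedule (Theorem 6.1).

We extend the analysis window as in [4, 6, 10] and then weight the work inside it by a nonincreasing function of time. The weights act as dual variables for the last-release tests of [11, 12]. The main new step is to replace a task with carry-in by a task without carry-in that has a shorter period. A second window extension bounds the error of this replacement, and the sequential execution of the task's last job pays for that error.

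## 2 System Model, Definitions, and Assumptions

There are $M\ge2$ identical processors. Time is dense, and every release sequence has a first release. The jobs of a task run one at a time, in release order, and never on two processors at once. Tasks are indexed from highest to lowest priority, with ties in RM or DM broken arbitrarily. We write $y^+=\max\{y,0\}$.

### 2.1 Resource Augmentation

A task set is *feasible at speed $x$* if every legal release sequence has some schedule that meets all deadlines on $M$ processors of speed $x$. The *speedup factor* of an algorithm on a class of task sets is the infimum of all $s$ such that every set in the class that is feasible at speed $1/s$ is schedulable by the algorithm at speed $1$.

### 2.2 Feasibility Conditions

We use two standard sufficient conditions.

- **(F1)** An implicit-deadline set is feasible at speed $x$ if all $U_i\le x$ and $\sum_iU_i\le Mx$. Serve each task at rate $U_i$, using the wrap-around rule between consecutive releases and deadlines.
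- **(F2)** Earliest-deadline-first (EDF) meets all deadlines on one processor of speed $x$ if the *demand* $\sum_i(\lfloor (t-D_i)/T_i\rfloor+1)^+C_i$ is at most $xt$ for all $t>0$ [7].

The necessary condition uses the forced-forward demand of [5], written as
$$Q_i(L)=\sup\{\,jC_i-x\phi:\ j\in\mathbb Z_{\ge0},\ \phi\ge0,\ (j-1)T_i+D_i\le L+\phi\,\}.$$

**Lemma 2.1.** If a constrained-deadline set is feasible at speed $x$, then $C_i\le xD_i$ for all $i$, $\sum_iU_i\le Mx$, and $\sum_iQ_i(L)\le MxL$ for all $L>0$.

*Proof.* The first two conditions follow from a single job and from the long-run release rate. For the third, choose an admissible pair $(j,\phi)$ for each task and release $j$ of its jobs periodically from time $-\phi$. They are all due by $L$, and at most $x\phi$ of their work is done before time $0$. The interval $[0,L]$ has capacity $MxL$. ∎

## 3 Schedulability Analysis with Weighted Windows

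In this section deadlines are constrained. Consider a unit-speed schedule with a deadline miss. Let $\tau_k$ be the highest-priority task that misses a deadline, and let $t_d$ be its first missed deadline. Delete all tasks of lower priority. Before $t_d$, each task has at most one pending job at a time.

### 3.1 Analysis Window Extension

Let $n(t)$ be the number of busy processors, with $n(t)=0$ before the first release. *Window $L$* is the interval $[t_d-L,t_d]$. Its normalized idle capacity is
$$z(L)=\frac1{M-1}\int_{t_d-L}^{t_d}(M-n(t))\,dt .$$

**Lemma 3.1.** A job that is pending throughout $[t_d-L-\phi,\,t_d-L)$ executes there for at least $z(L+\phi)-z(L)$ time units. In particular, $z(D_k)<C_k$.

*Proof.* Whenever a processor is idle, the job runs, so at most $M-1$ processors are idle. For the last claim, apply this to the job that misses its deadline. ∎

We say that window $L$ has *pace* $\sigma$ if $z(L+\phi)-z(L)\ge\sigma\phi$ for all $\phi\ge0$.

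**Lemma 3.2.** For $\sigma\le1$ and $L_0\ge D_k$, the function $z(L)-\sigma L$ has a minimizer on $[L_0,\infty)$. Every minimizer has pace $\sigma$.

*Proof.* The function $z$ is continuous and eventually has slope $M/(M-1)>1$. The pace condition follows directly from minimality. ∎

### 3.2 Analysis Based on Weighted Workload

Fix a window $L\ge D_k$ and shift time so that it is $[0,L]$. A *weight* is a nonincreasing function $\omega:[0,L]\to[0,1]$, extended by zero beyond $L$. Let $W_i$ be the integral of $\omega$ over the times in the window at which $\tau_i$ runs. Since $\omega\le1$,
$$\sum_{i\le k}W_i\ \ge\ M\int_0^L\omega-(M-1)z(L).\tag{1}$$

If $\tau_i$ has a job released before $0$ and unfinished at $0$, let $\phi_i$ be its age at time $0$ and $e_i$ the execution it has received. Otherwise let $\phi_i=e_i=0$. Such a job meets its deadline, so by Lemma 3.1,
$$0\le\phi_i<T_i,\qquad e_i\ge z(L+\phi_i)-z(L).\tag{2}$$
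We omit the subscript when a single task is under discussion.

**Lemma 3.3.**

(a) $W_k\le mC_k-e_k$ for some integer $m\ge1$ with $(m-1)T_k+D_k\le L+\phi_k$.

(b) For a higher-priority task, let $j=\lfloor(L+\phi)/T\rfloor$ and $r=jT-\phi$. If $j=0$, then $W\le C$. If $j\ge1$, then $0<r\le L$ and
$$W\le jC-e+C\omega(r).\tag{3}$$
In this case its execution $F(t)$ during $[0,t]$ also satisfies
$$F(t)\le jC-e+\min\{C,(t-r)^+\}\qquad(0\le t\le L).\tag{4}$$

*Proof.* (a) Let $m$ count the jobs of $\tau_k$ that are pending at some time in $[0,L)$. The first is released no earlier than $-\phi_k$, and the last at $L-D_k$.

(b) Number the jobs that are not finished by time $0$ as $0,1,\dots$. Job $q$ is released no earlier than $qT-\phi$, so job $j+1$ arrives after $L$. If $j\ge1$, jobs $0,\dots,j-1$ contribute at most $jC-e$, and job $j$ runs sequentially and not before $r$. ∎

The next lemma removes the carry-in job by shortening the period.

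**Lemma 3.4.** Consider a higher-priority task with utilization $u\le1$ and period $T\le L$, and let
$$E=\Big(\frac{2u}{1+u}\,\phi-e\Big)^+ .$$
There are an integer $j\ge1$ and a number $T'\in(0,T]$ such that $s=jT'\le L$ and
$$W\le E+us+\int_s^{s+uT'}\omega .\tag{5}$$

*Proof.* Take $j$ and $r$ from Lemma 3.3. Since $T\le L$, we have $j\ge1$. Put
$$T'=T-\frac{\phi}{j+u},\qquad C'=uT',\qquad s=jT'.$$
Then $s-r=C-C'=u\phi/(j+u)$. Because $(j+1)/(j+u)\le2/(1+u)$,
$$jC-e+(s-r)=us+(j+1)(C-C')-e\le us+E.\tag{6}$$
Also, $\min\{C,(t-r)^+\}\le(s-r)+\min\{C',(t-s)^+\}$. Hence (4) gives
$$F(t)\le E+us+\min\{uT',(t-s)^+\}\qquad(0\le t\le L).\tag{7}$$

If $s>L$, then (4) and (6) give $F(L)\le E+us-(s-L)\le E+uL$. In that case (7) remains true after we replace $T'$ by $L/j$ and $s$ by $L$.

Finally, write $\omega=\int_0^1\mathbf 1[\omega>y]\,dy$. Each level set is an initial segment of $[0,L]$. Applying (7) at its right endpoint and integrating over $y$ gives (5). ∎

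## 4 The Utilization Bound of Global RM

**Theorem 4.1.** Let $M\ge2$ and $0<\rho<1$. Global RM schedules every implicit-deadline sporadic task set with
$$\max_iU_i\le\rho\qquad\text{and}\qquad\sum_iU_i\le\rho+M\ln\frac2{1+\rho}.$$
For every such $M$ and $\rho$, the statement becomes false if the bound on $\sum_iU_i$ is increased.

Suppose that a task set satisfies both conditions and misses a deadline. Use the notation of Section 3, and put
$$\beta=\ln\frac2{1+\rho},\qquad d=\rho-U_k\ge0 .$$
Then $\sum_{i<k}U_i\le M\beta+d$ and $\beta\le e^\beta-1=\frac{1-\rho}{1+\rho}$.

Choose a minimizer of $z(L)-\rho L$ on $[T_k,\infty)$, and rescale time so that it equals $1$. Write $P=T_k$. Then $T_i\le P\le1$ for all $i\le k$, and window $1$ has pace $\rho$. By Lemma 3.1, $z(1)-\rho\le z(P)-\rho P<-dP$, that is,
$$z(1)<\rho-dP.\tag{8}$$
We will contradict (8).

### 4.1 The First Window

**Lemma 4.2.** Let window $L\ge1$ have pace $\rho$. Suppose a weight $\omega$ and a number $0<\lambda\le L+P$ satisfy $W_i\le\lambda U_i$ for all $i<k$, and
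$$\Gamma:=\int_0^L\omega-\lambda\beta-\rho L\ \ge\ 0 .$$
Then $z(L)\ge\rho L+\Gamma-dP$.

*Proof.* By Lemma 3.3(a) and (2), $W_k\le U_k(L+\phi_k)-\rho\phi_k\le(\rho-d)L$. Substituting this and $\sum_{i<k}W_i\le\lambda(M\beta+d)$ into (1) gives
$$(M-1)(z(L)-\rho L)\ge M\Gamma-(\lambda-L)d\ge M\Gamma-dP .$$
Divide by $M-1\ge1$. ∎

For $1\le\lambda\le2$, direct integration gives
$$\int_0^1\min\{1,\lambda/t-1\}\,dt=\lambda-1+\lambda\ln(2/\lambda).\tag{9}$$
Our main weight on window $1$ is
$$\omega_0(t)=\min\{1,(1+\rho)/t-1\}.$$
By (9), it has $\Gamma=0$ for $\lambda=1+\rho$.

**Lemma 4.3.** $P>(1+\rho)/2$.

*Proof.* In window $1$ we have $e_i\ge\rho\phi_i\ge U_i\phi_i$. So (3) gives $W_i\le U_i(r+T_i\,\omega(r))$ with $r\le1$.

If $P<\rho$, take $\omega=1$ and $\lambda=1+P$. Then $W_i\le\lambda U_i$ and $\Gamma\ge1-\rho-(1+\rho)\beta\ge0$.

If $\rho\le P\le(1+\rho)/2$, take $\omega_0$ and $\lambda=1+\rho$. For $r\le\lambda/2$ we have $r+T_i\le\lambda$. For $r>\lambda/2$ we have $r+T_i\omega_0(r)\le r(1+\omega_0(r))=\lambda$. Again $W_i\le\lambda U_i$.

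In both cases Lemma 4.2 contradicts (8). ∎

### 4.2 The Second Window

Pace $\rho$ is not enough to control the error $E$ in Lemma 3.4. We now show that carry-in jobs have in fact progressed at a higher pace $\sigma$, up to a small loss $\kappa$, where
$$\sigma=\frac{2\rho}{1+\rho},\qquad\kappa=\frac{\rho^2(1-\rho)}2 .$$
The weights we need are given by the following lemma, proved in Appendix A.1.

**Lemma 4.4.** For every $L\ge1$ there are a weight $\omega$ on $[0,L]$ and a number $0<\lambda\le L+(1+\rho)/2$ such that

(a) $jT'+T'\omega(jT')\le\lambda$ for all integers $j\ge1$ and all $T'\in(0,1]$ with $jT'\le L$;

(b) $\int_0^L\omega-\lambda\beta\ge\rho+\sigma(L-1)-\kappa$.

**Lemma 4.5.** For all $\phi\ge0$, we have $z(1+\phi)-z(1)\ge\sigma\phi-\kappa$.

*Proof.* Let $L$ minimize $z(L)-\sigma L$ on $[1,\infty)$. It suffices to prove the claim for $\phi=L-1$. Put $\Gamma_0=(\sigma-\rho)(L-1)-\kappa$. If $\Gamma_0\le0$, the claim holds because window $1$ has pace $\rho$.

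Let $\Gamma_0>0$. Window $L$ has pace $\sigma$, and $\sigma\ge2U_i/(1+U_i)$ for all $i$. By (2), the error $E$ in Lemma 3.4 is zero for every higher-priority task in this window.

Take $\omega$ and $\lambda$ from Lemma 4.4. By (5) and (a), $W_i\le\lambda U_i$ for $i<k$. By (b), $\Gamma\ge\Gamma_0$, and by Lemma 4.3, $\lambda\le L+P$. Lemma 4.2 and (8) now give
$$z(L)-z(1)>\rho(L-1)+\Gamma_0=\sigma(L-1)-\kappa .\qquad∎$$

### 4.3 Proof of Theorem 4.1

*Sufficiency.* Return to window $1$, with weight $\omega_0$ and $\lambda=1+\rho$. Apply Lemma 3.4 to a higher-priority task of utilization $u$. Here $T'\le s\le1$, so $s(1+u)\le\lambda$. Since $0\le\omega_0(t)\le\lambda/t-1$ on $(0,\lambda]$,
$$W\le E+us+\int_s^{s(1+u)}\Big(\frac\lambda t-1\Big)dt=E+\lambda\ln(1+u).\tag{10}$$

Let $y=2u/(1+u)\le\sigma$, so that $E=(y\phi-e)^+$. By (2), the pace of window $1$, and Lemma 4.5,
$$e\ge\rho\phi\qquad\text{and}\qquad e\ge\sigma\phi-\kappa .$$
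If $y\le\rho$, then $E=0$. Otherwise take the convex combination of these inequalities that has slope $y$. Using $\sigma-\rho=\rho(1-\rho)/\lambda$, we get
$$E\le\frac{y-\rho}{\sigma-\rho}\,\kappa=\frac{\lambda\rho(y-\rho)}2\le\frac{\lambda y^2}8\le\frac{\lambda u^2}{2(1+u)}\le\lambda\int_0^u\frac{t\,dt}{1+t}=\lambda\big(u-\ln(1+u)\big).$$
In either case (10) gives $W\le\lambda u$. By Lemma 4.3, $\lambda\le1+P$. So Lemma 4.2 applies with $\Gamma=0$ and contradicts (8).

*Tightness.* We replicate the Liu and Layland example on all processors, in the spirit of [15]. For $\frac12<a<1$ and an integer $N\ge1$, put $\gamma=a^{-1/N}$ and $t_j=a\gamma^{j-1}$. Let $\mathbf S(a,N)$ contain, for each $j=1,\dots,N$, exactly $M$ copies of the task with
$$C=t_{j+1}-t_j,\qquad D=T=t_j .$$
As $N\to\infty$, each task's utilization $\gamma-1$ tends to $0$, and the total tends to $M\ln(1/a)$.

Under synchronous periodic release, the copies run in lockstep. The first jobs take $1-a$ time units on every processor, and the second jobs occupy all processors during $[a,1)$.

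Take $a=(1+\rho)/2$ and add one task with $C=\rho$ and $T=1$. Exactly $2a-1=\rho$ time units are available to it in $[0,1)$. It therefore misses its deadline if the tasks of period $a$ are lengthened by any positive amount. The total utilization can be made arbitrarily close to $\rho+M\beta$. ∎

## 5 Global Deadline-Monotonic Scheduling

**Theorem 5.1.** For every $M\ge2$, the speedup factor of global DM for sporadic tasks is exactly

(a) $1/v_M$ for implicit deadlines;

(b) $\min\{3-2/M,\ 1/w_M\}$ for constrained deadlines;

(c) $3-1/M$ for arbitrary deadlines.

*Proof.* **(a)** The equation defining $v=v_M$ is equivalent to $v+M\ln\frac2{1+v}=Mv$. A set that is feasible at speed $v$ therefore satisfies the conditions of Theorem 4.1 with $\rho=v$. Conversely, by (F1), the tight examples for $\rho=v$ are feasible at speeds arbitrarily close to $v$.

**(b), upper bound.** Suppose that a set is feasible at speed $x\le1$ and that DM misses a deadline. We show that both $x>1/(3-2/M)$ and $x>w_M$.

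Choose a minimizer of $z(L)-xL$ on $[D_k,\infty)$, and rescale time so that it equals $1$. Put $d=xD_k-C_k\ge0$. Window $1$ has pace $x$, and Lemma 3.1 gives
$$z(1)<x-d.\tag{11}$$
Write $Q_i=Q_i(1)$. We have $e_i\ge x\phi_i$ and $D_i\le D_k\le1$. Hence $W_k\le Q_k$ by Lemma 3.3(a). For a higher-priority task, in the notation of Lemma 3.3(b),
$$C\le Q\qquad\text{and}\qquad jC-e\le Q,\tag{12}$$
where the second inequality uses $(j-1)T+D\le jT\le1+\phi$.

*First weight.* Take $\omega=1$. Lemma 3.3(b) and (12) give $W_i\le Q_i+C_i$ for $i<k$. Lemma 2.1 with $L=D_k$ gives
$$\sum_{i<k}C_i\le MxD_k-C_k\le(M-1)x+d .$$
Combining this with (1), (11), and $\sum_iQ_i\le Mx$, we obtain
$$M<(M-1)(x-d)+Mx+(M-1)x+d\le(3M-2)x .$$

*Second weight.* Take $a=e^{-x}$ and $\omega(t)=\min\{1,a/t\}$, so that $\int_0^1\omega=a(1+x)$. We claim that $W\le Q+aU$ for every higher-priority task. This is clear if $j=0$. If $j\ge1$, there are two cases.

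- If $r\ge T$, then $C\omega(r)\le aC/T=aU$. The claim follows from (3) and (12).
- If $r<T$, then $j=1$ and $T=r+\phi$. Thus $C\omega(r)=U(r+\phi)\omega(r)\le aU+U\phi\le aU+e$. By (3), $W\le C+aU\le Q+aU$.

Now (1), (11), and Lemma 2.1 give
$$Ma(1+x)-(M-1)x<Mx+aMx .$$
This says $e^{-x}<(2-1/M)x$, that is, $x>w_M$.

**(c), upper bound.** Chen et al. [10] proved that global DM has a speedup factor of at most $3-1/M$ for arbitrary-deadline sporadic tasks on $M\ge2$ processors.

The lower bounds for (b) and (c) are proved in Appendix A.2. ∎

In (b), the minimum equals $3-2/M$ for $M\le6$ and $1/w_M$ for $M\ge7$.

## 6 A Limit for Every Priority Assignment

The examples above defeat one priority order. The next one defeats all of them. It uses sporadic releases, and we make no claim for strictly periodic tasks.

**Theorem 6.1.** For every $M\ge3$ there is an implicit-deadline sporadic task set, with all $U_i\le1$ and $\sum_iU_i<0.498M+3$, that is not schedulable under any global fixed-priority order. If $3$ divides $M$, the set can be chosen with all $U_i<0.48$ and $\sum_iU_i<0.498M+1$.

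*Proof.* First let $M=3m$, and put $\varepsilon=0.01$. Use the following tasks.

| type | number | $C$ | $T=D$ |
|---|---|---|---|
| short | $2m+1$ | $92$ | $192-\varepsilon$ |
| long | $m+1$ | $100$ | $212-\varepsilon$ |
| light | $6m+1$ | $1$ | $94-\varepsilon$ |

One task of each type together has utilization below $1$. The remaining tasks have utilization
$$M\Big(\frac23\cdot\frac{92}{191.99}+\frac13\cdot\frac{100}{211.99}+\frac2{93.99}\Big)<0.498M .$$

Fix a priority order, and call its lowest-priority task the *victim*. Choose $2m$ short, $m$ long, and $6m$ light tasks other than the victim.

A *round on $p$ processors* releases one job of each chosen light task, in a fixed order, in batches of $p$ spaced one time unit apart. It fills $p$ processors for $6m/p$ time units.

In both scenarios below, each listed job is released at the start of its interval. At most $M$ of these jobs are ever pending. They therefore run as listed, whatever their relative priorities. The victim releases a job at time $0$.

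*Case 1: the victim is short or light.*

- On $m$ processors, run long jobs in $[0,100)$.
- On the other $2m$ processors, run a round in $[0,3)$, short jobs in $[3,95)$, and a round in $[95,98)$.
- On all $3m$ processors, run a round in $[190-\varepsilon,192-\varepsilon)$.

Light task number $i\in\{0,\dots,6m-1\}$ has inter-arrival times $95$ and
$$95-\varepsilon+\Big\lfloor\frac i{3m}\Big\rfloor-\Big\lfloor\frac i{2m}\Big\rfloor\ \ge\ 94-\varepsilon ,$$
so the releases are legal. All processors are occupied during $[0,98)$ and $[190-\varepsilon,192-\varepsilon)$. A light victim receives no service before its deadline, and a short victim receives only $92-\varepsilon$.

*Case 2: the victim is long.*

- On $2m$ processors, run short jobs in $[0,92)$ and $[192-\varepsilon,284-\varepsilon)$.
- On the other $m$ processors, run long jobs in $[-14,86)$, rounds in $[86,92)$ and $[192-\varepsilon,198-\varepsilon)$, and long jobs in $[198-\varepsilon,298-\varepsilon)$.

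The inter-arrival times of the short, long, and light tasks are $192-\varepsilon$, $212-\varepsilon$, and $106-\varepsilon$, so the releases are legal. Before its deadline, the victim can run only in $[92,192-\varepsilon)$. This interval is shorter than $100$.

For general $M$, let $m=\lfloor M/3\rfloor$ and add $M-3m\le2$ tasks with $C=T=1000$. In both cases above, release them at time $-14$ to occupy the extra processors. If one of them is the victim, release all tasks together instead. The victim has no slack and is delayed. ∎

For $M\ge1500$ these sets have utilization below $M/2$, so partitioned fixed-priority scheduling can schedule them [3].

If $3$ divides $M$, the sets are feasible at speed $0.498+1/M$ by (F1). For such $M>500$, every global fixed-priority assignment therefore has a speedup factor above $2$, even for implicit deadlines. By comparison, global EDF achieves $2-1/M$ [16].

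## 7 Conclusion

For every $M\ge2$, we have determined the utilization bound of global RM and the speedup factors of global DM in all three deadline classes. Synchronous releases are extremal for each of these bounds, although they are not the worst case for individual task sets. For sporadic tasks with freely chosen priorities, the best asymptotic utilization bound of global fixed-priority scheduling is strictly below 50%. We have not determined its exact value.

## References

1. B. Andersson. Global static-priority preemptive multiprocessor scheduling with utilization bound 38%. *OPODIS*, 2008.
2. B. Andersson, S. Baruah, and J. Jonsson. Static-priority scheduling on multiprocessors. *RTSS*, 2001.
3. B. Andersson and J. Jonsson. The utilization bounds of partitioned and pfair static-priority scheduling on multiprocessors are 50%. *ECRTS*, 2003.
4. T. P. Baker. An analysis of fixed-priority schedulability on a multiprocessor. *Real-Time Systems* 32, 2006.
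5. S. Baruah, V. Bonifaci, A. Marchetti-Spaccamela, and S. Stiller. Improved multiprocessor global schedulability analysis. *Real-Time Systems* 46, 2010.
6. S. Baruah and N. Fisher. Global deadline-monotonic scheduling of arbitrary-deadline sporadic task systems. *OPODIS*, 2007.
7. S. Baruah, A. Mok, and L. Rosier. Preemptively scheduling hard-real-time sporadic tasks on one processor. *RTSS*, 1990.
8. M. Bertogna, M. Cirinei, and G. Lipari. New schedulability tests for real-time task sets scheduled by deadline monotonic on multiprocessors. *OPODIS*, 2005.
9. J.-J. Chen. Partitioned multiprocessor fixed-priority scheduling of sporadic real-time tasks. *ECRTS*, 2016. arXiv:1505.04693.
10. J.-J. Chen, G. von der Brüggen, and N. Ueter. Push forward: Global fixed-priority scheduling of arbitrary-deadline sporadic task systems. *ECRTS*, 2018. arXiv:1802.10376.
11. J.-J. Chen, W.-H. Huang, and C. Liu. k2U: A general framework from k-point effective schedulability analysis to utilization-based tests. *RTSS*, 2015. arXiv:1501.07084.
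12. J.-J. Chen, W.-H. Huang, and C. Liu. k2Q: A quadratic-form response time and schedulability analysis framework for utilization-based analysis. *RTSS*, 2016. arXiv:1505.03883.
13. R. I. Davis, T. Rothvoß, S. Baruah, and A. Burns. Exact quantification of the sub-optimality of uniprocessor fixed priority pre-emptive scheduling. *Real-Time Systems* 43, 2009.
14. C. L. Liu and J. W. Layland. Scheduling algorithms for multiprogramming in a hard-real-time environment. *Journal of the ACM* 20, 1973.
15. L. Lundberg. Analyzing fixed-priority global multiprocessor scheduling. *RTAS*, 2002.
16. C. A. Phillips, C. Stein, E. Torng, and J. Wein. Optimal time-critical scheduling via resource augmentation. *Algorithmica* 32, 2002.

## Appendix: Additional Proofs

### A.1 Proof of Lemma 4.4

Let $L^*=4/(2+\sigma)=1+1/(1+2\rho)$.

**Case 1: $1\le L\le L^*$.** Put $\lambda=\max\{1+\sigma,\ (1+\sigma/2)L\}\le2$ and
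$$\omega(t)=\begin{cases}\min\{1,\ \lambda/t-1\},&t\le1,\\ \min\{\lambda-1,\ 2\lambda/t-2\},&1<t\le L.\end{cases}$$
This is a continuous weight with $\omega(L)=\sigma$. Moreover, $\lambda-L\le\sigma\le(1+\rho)/2$.

For (a), let $s=jT'$. If $s\le1$, use $T'\le s$ and $\omega(s)\le\lambda/s-1$. If $s>1$, then $j\ge2$, so use $T'\le s/2$ and $\omega(s)\le2\lambda/s-2$.

For (b), regard $\Phi=\int_0^L\omega-\lambda\beta$ as a function of $L$. It is Lipschitz, and almost everywhere
$$\Phi'(L)=\sigma+\lambda'(L)\Big(\int_0^L\frac{\partial\omega}{\partial\lambda}\,dt-\beta\Big).$$
The derivative $\partial\omega/\partial\lambda$ is zero for $t<\lambda/2$ and at least $1/t$ for $t>\lambda/2$. Wherever $\lambda'(L)\ne0$, we have $\lambda=(1+\sigma/2)L$. There the integral is at least
$$\ln\frac{2L}\lambda=\ln\frac2{1+\sigma/2}\ge\beta .$$
Hence $\Phi(L)\ge\Phi(1)+\sigma(L-1)$.

By (9) and the inequality $(1+y)\ln(1+y)\le y+y^2/2$ for $y\ge0$,
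$$\Phi(1)=\sigma-(1+\sigma)\ln\frac{1+\sigma}{1+\rho}\ \ge\ \rho-\frac{(\sigma-\rho)^2}{2(1+\rho)}\ \ge\ \rho-\kappa .$$

**Case 2: $L>L^*$.** Put $\lambda=L+1-\beta$ and $\omega(t)=\min\{1,\lambda-t\}$. Then $\lambda-L\le e^{-\beta}=(1+\rho)/2$, and (a) holds because $T'\le1$. Since $\int_0^L\omega=L-\beta^2/2$,
$$\Delta:=\int_0^L\omega-\lambda\beta-\rho-\sigma(L-1)=(1-\sigma-\beta)(L-1)+1-2\beta+\frac{\beta^2}2-\rho .$$
We must show $\Delta\ge-\kappa$. As $0<\beta<1$, Taylor expansion gives
$$1-\sigma-\beta=e^\beta-1-\beta\ge\frac{\beta^2}2,\qquad\rho=2e^{-\beta}-1\le1-2\beta+\beta^2-\frac{\beta^3}4 .$$
With $L-1\ge1/(1+2\rho)$ and $c=\rho/(1+2\rho)$, it follows that
$$\Delta\ge-\beta^2(c-\beta/4).$$

If $\rho\le1/6$, then $c\le1/8$ and $\beta\ge\ln(12/7)>1/2$, so $\Delta\ge0$.

If $\rho>1/6$, then $(1+\rho)(1+2\rho)^2>2$. Using $\beta(c-\beta/4)\le c^2$ and $\beta\le\frac{1-\rho}{1+\rho}$, we get
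$$\Delta\ge-\frac{\rho^2(1-\rho)}{(1+\rho)(1+2\rho)^2}\ge-\kappa .\qquad∎$$

### A.2 Lower Bounds in Theorem 5.1

Let $x$ be the reciprocal of the claimed speedup factor, and put $h=(1-1/M)x$.

Both constructions contain one lowest-priority task $\tau^*$ with $C=\gamma x$, $D=1+\eta$, and $T=\infty$. Here $\gamma>1$ tends to $1$ and $0<\eta<(\gamma-1)x$. If $\tau^*$ is released at $0$ and receives only $x$ units of service in $[0,1)$, it misses its deadline.

To show feasibility, we split the job of $\tau^*$ into $M$ consecutive pieces, as in [10]. Each piece has work $\gamma x/M$ and a window of length $1/M$. Each processor receives one piece and one copy of every other task, and runs EDF. Replacing the infinite periods by a large finite $K$ raises the required speed by only $O(1/K)$.

**Arbitrary deadlines.** We rebalance the example of [10]. Let $N$ be a large integer, and add to $\tau^*$

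- $M$ tasks with $C=x/N$, $T=1/N$, $D=1$;
- $M$ tasks with $C=h$, $T=\infty$, $D=1+\eta/2$.

Under synchronous periodic release, these tasks occupy all processors for $x+h=1-x$ time units in $[0,1)$. So $\tau^*$ misses its deadline.

The demand on one processor is zero for $t<1/M$ and equals $\gamma x/M$ for $1/M\le t<1$. For $t\ge1$ it is at most
$$\frac{\gamma x}M+h+x(t-1)+\frac xN\ \le\ \Big(\gamma+\frac1N\Big)xt .$$
By (F2), the set is feasible at speed $(\gamma+1/N)x$, which tends to $x$.

**Constrained deadlines.** The construction adapts the uniprocessor example of [13]. Here $x=\max\{1/(3-2/M),\,w_M\}$. Put
$$a=x+h,\qquad b=1-a,\qquad\nu=\ln(1/a).$$
Either $a=\frac{2M-1}{3M-2}$ or $a=e^{-x}$, so $a<1$. The inequality $x\ge1/(3-2/M)$ gives $a>2/3$ and $b\le h$. The inequality $x\ge w_M$ gives $\nu\le x$.

Take $\mathbf S(a,N)$ from Section 4.3, and $\tau^*$ with $\gamma=a^{-1/N}$. If $h>b$, also add $M$ tasks with $C=h-b$, $D=1$, $T=\infty$. Under synchronous periodic release, the higher-priority tasks occupy all processors during $[0,h)$ and $[a,1)$. This leaves $a-h=x$ time units, so $\tau^*$ misses its deadline.

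For feasibility, define
$$g(t)=\frac xM\,\mathbf 1[t\ge1/M]+(h-b)\,\mathbf 1[t\ge1]+\int_a^1\lfloor t/T\rfloor\,dT .$$
Since $t_{j+1}=\gamma t_j$, the demand on one processor is at most $\gamma\,g(\gamma t)$. We show that $g(t)\le xt$ for all $t>0$. Then (F2) gives feasibility at speed $\gamma^2x$, which tends to $x$.

- For $t<a$, only the first term can be nonzero, and it is at most $xt$.
- For $a\le t<1$, we have $g(t)\le(x-b)+(t-a)=x-(1-t)\le xt$.
- For $1\le t\le2$, the bound $a>2/3$ gives $g(t)=x+(t/2-a)^+$. By convexity, this is at most $x+b(t-1)\le xt$.

It remains to treat $t>2$. Let $\{y\}$ denote the fractional part of $y$. Then $g(t)=x-b+\nu t-R$, where
$$R=\int_a^1\{t/T\}\,dT=t\int_t^{t/a}\frac{\{y\}}{y^2}\,dy\ \ge\ ab\mu ,$$
and $\mu$ is the mean of $\{y\}$ on $[t,t/a]$. This interval has length $\Lambda=tb/a$.

If $\Lambda\le1$, then $\mu\ge\Lambda/2\ge b/a$. If $\Lambda>1$, then $\mu\ge\frac12-\frac1{8\Lambda}\ge\frac38$, because an antiderivative of $\{y\}-\frac12$ has oscillation $\frac18$. Since $a>2/3$, both cases give $\mu\ge b/(2a^2)$. Therefore
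$$R\ge\frac{b^2}{2a}\ge\int_a^1\frac{1-T}T\,dT=\nu-b ,$$
and so $g(t)\le x+\nu(t-1)\le xt$. ∎
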